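\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{hyp}{A}
\newcommand{\Pb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\U}{\mathbf U}
\newcommand{\V}{\mathbf V}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bs}{\mathbf s}
\newcommand{\bt}{\mathbf t}
\newcommand{\m}{\mathbf m}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}

\title{\bf Sharp Bounds between Central, Marginal and Copula Asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

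\begin{document}
\maketitle

\begin{abstract}
Skewed margins can hide asymmetric dependence between asset returns. Frattarolo (2025) splits the central asymmetry of a random vector into a marginal and a dependence contribution, and characterizes when each of them vanishes. I replace the three equivalences of that theorem with inequalities in the supremum distance whose constants are optimal in every dimension $N$. Copula asymmetry is at most twice the asymmetry of the joint distribution if $N=2$, and at most $N+1$ times if $N\ge3$. If the dependence contribution has size $\varepsilon$, copula asymmetry is at most $\sqrt{2\varepsilon}$ for $N\le3$ and $2\sqrt\varepsilon$ for all $N\ge4$. In an explicit neighborhood of symmetry, I determine exactly which values of joint, marginal and copula asymmetry can occur together. The largest asymmetry of a copula, known to be $1/3$ for $N=2$, is $(N-2)/(N-1)$ for $N\ge3$. The same constructions show that the smallest copula asymmetry uniformly detectable from $T$ observations is of order $N/\sqrt T$.
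\end{abstract}

\noindent{\it Keywords:} Dependence Asymmetry, Radial Symmetry, Exact Region, Minimax Testing

\section{Introduction}

Equity returns move together more closely in falling than in rising markets (Longin and Solnik 2001; Ang and Chen 2002). At the same time, the returns of single firms tend to be positively skewed (Albuquerque 2012). The two effects enter the joint distribution with opposite signs. A risk manager who finds the joint distribution almost symmetric therefore needs to know how asymmetric the dependence can still be.

The qualitative answer is known. Nelsen (1993) proved that a continuous bivariate vector is centrally symmetric exactly when its margins and its copula are. Theorem 1 of Frattarolo (2025) extends this to any dimension. It also writes the asymmetry of the joint distribution function as the sum of two terms, and states that the first vanishes exactly under marginal symmetry and the second exactly under copula central symmetry. That paper points out that the terms can offset each other, but it does not measure the effect.

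A second literature measures asymmetry of the copula alone. For bivariate copulas, the supremum distance from the transpose is at most $1/3$, and so is the distance from the survival copula (Klement and Mesiar 2006; Nelsen 2007; see also Dehgani et al.\ 2013). Kokol Bukov\v sek et al.\ (2026) find the exact region of these two distances. Harder and Stadtm\"uller (2014) extend the first bound to $N$ dimensions, and Krupskii (2017) proposes multivariate measures of both kinds of asymmetry. The margins play no role in these results.

I give a sharp quantitative form of Frattarolo's theorem, in which the dimension enters in two different ways. The offsetting between the two terms grows linearly with $N$: a distribution within $1/(N-1)$ of its reflection can have the most asymmetric copula there is. Cancellation also occurs inside the dependence term. It can reduce an asymmetry $\kappa$ to order $\kappa^2$ but no further, whatever the continuous margins and the dimension. To my knowledge, neither effect has been quantified before.

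The offsetting has a statistical cost. The tests of Genest and Ne\v slehov\'a (2014), Beare and Seo (2020), Billio et al.\ (2022) and Frattarolo (2025) are justified for fixed $N$. I show that, in the worst case, any test needs a number of observations proportional to $N^2$, and that a rank test attains this order.

Section \ref{sec:central} states the bounds and their optimality. Section \ref{sec:test} draws the consequences for testing, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Central Symmetry}\label{sec:central}

This section attaches a numerical index to each notion of symmetry and compares the indices. Table \ref{tab} collects the optimal constants.

\begin{table}[htb]
\centering
\begin{tabular}{lccc}
\toprule
 & $N=2$ & $N=3$ & $N\ge4$\\
\midrule
$\sup\kappa/\delta$ & $2$ & $4$ & $N+1$\\
$\sup\kappa^2/\varepsilon$ & $2$ & $2$ & $4$\\
$\max\kappa$ & $1/3$ (known) & $1/2$ & $(N-2)/(N-1)$\\
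\bottomrule
\end{tabular}
\caption{Copula asymmetry $\kappa$ against central asymmetry $\delta$ and the size $\varepsilon$ of the dependence contribution.}\label{tab}
\end{table}

Bold symbols are vectors of dimension $N\ge2$, inequalities between them hold componentwise, and $\one$ is the vector of ones. Given returns $\mathbf R$ and any center $\mathbf c$, put $\X=\mathbf R-\mathbf c$ and $\Y=-\X$. Let $F_i$ and $G_i$ be the distribution functions of $X_i$ and $Y_i$. They are assumed continuous, except in Proposition \ref{atoms}. The copula $C$ is the distribution function of $\U=(F_i(X_i))_{i\le N}$, and the survival copula $\bar C$ is that of $\one-\U$. With
\[
\ba(\x)=(F_i(x_i))_{i\le N},\qquad \bb(\x)=(G_i(x_i))_{i\le N},
\]
Sklar's theorem gives $F_\X=C\circ\ba$ and $F_\Y=\bar C\circ\bb$.

\begin{defi}[Asymmetry Indices]
The central, marginal and copula asymmetries of $\X$ are
\[
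\delta=\|F_\X-F_\Y\|_\infty,\qquad m_i=\|F_i-G_i\|_\infty,\qquad \kappa=\|C-\bar C\|_\infty .
\]
\end{defi}

I write $\m=(m_1,\dots,m_N)$ and $m_+=\sum_i m_i$. Central, marginal and copula central symmetry mean $\delta=0$, $\m=\zero$ and $\kappa=0$, respectively.

Let $C^S=(C+\bar C)/2$ and $\Delta=(C-\bar C)/2$. The decomposition of Frattarolo (2025) is
\begin{equation}\label{decomp}
F_\X(\x)-F_\Y(\x)=\underbrace{C^S(\ba(\x))-C^S(\bb(\x))}_{M(\x)}+\underbrace{\Delta(\ba(\x))+\Delta(\bb(\x))}_{K(\x)} .
\end{equation}

\begin{defi}[Size of the Contributions]
The marginal contribution has size $\mu=\|M\|_\infty$, and the dependence contribution has size $\varepsilon=\|K\|_\infty$.
\end{defi}

\begin{theorem}\label{main}
Let $\gamma_2=\gamma_3=2$ and $\gamma_N=4$ for $N\ge4$. Every $\X$ with continuous margins satisfies the following.
\begin{enumerate}
\item $\max_i m_i\le\mu\le m_+$.
\item $\kappa^2/\gamma_N\le\varepsilon\le\kappa$.
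\item $\max_i m_i\le\delta$, and
\[
\delta-m_+\ \le\ \kappa\ \le\
\begin{cases}\delta+\min(m_1,m_2),&N=2,\\ \delta+m_+,&N\ge3.\end{cases}
\]
\end{enumerate}
\end{theorem}

Setting indices to zero gives the three equivalences of Frattarolo's theorem. In point 2 even the qualitative statement needs an argument that the original proof does not contain, because the two summands of $K$ can have opposite signs. Point 1, and point 3 for $N\ge3$, follow quickly from the Lipschitz property of copulas. Their interest lies in the converse given by the next theorem: near symmetry, the indices obey no other constraint.

\begin{theorem}\label{sharp}
Each point of Theorem \ref{main} is optimal for every $N\ge2$, even among distributions with a density.
\begin{enumerate}
\item All nonnegative $(\mu,\m)$ that satisfy point 1 and $\mu\le1/(N+17)$ are attained by some $\X$.
\item The upper bound in point 2 is an equality when $\m=\zero$. The constant $\gamma_N$ cannot be lowered. The exponent $2$ cannot be lowered either, even with another constant and with $\mathbf c$ a vector of marginal medians.
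\item Nonnegative numbers $(\delta,\kappa,\m)$ with $\delta\le1/(N+17)$ are the indices of some $\X$ if and only if they satisfy point 3.
\end{enumerate}
\end{theorem}

For $N\ge3$, the range in point 3 allows $\kappa$ to reach $(N+1)/(N+17)$. For large $N$ this is close to the absolute maximum, which is the following.

\begin{prop}\label{max}
For $N\ge3$, the maximum of $\kappa$ over all copulas is $(N-2)/(N-1)$. It is attained by a vector $\X$ whose law is within $1/(N-1)$ of the law of $-\X$ in total variation.
\end{prop}

The largest distance between a copula and a permutation of it is $(N-1)/(N+1)$ (Harder and Stadtm\"uller 2014). The two maxima thus agree for $N=2,3$, and reflection gives the larger one for $N\ge4$. Eliminating $\m$ from Theorem \ref{main} answers the question of the Introduction.

\begin{coro}\label{mask}
For every center,
\begin{equation}\label{maskeq}
\kappa\le\min\Big\{2\delta,\frac13\Big\}\quad(N=2),\qquad
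\kappa\le\min\Big\{(N+1)\delta,\frac{N-2}{N-1}\Big\}\quad(N\ge3).
\end{equation}
\begin{itemize}
\item[i)] For $N=2$, equality is attained at every $\delta\in[0,1]$. For $N\ge3$, it is attained at every $\delta\in[0,1]$ outside the interval $\big(\frac1{N+15},\frac1{N-1}\big)$.
\item[ii)] For $N\ge3$ and $\delta\le1/(2N+15)$, some $\X$ with central asymmetry $\delta$ has $K(\x)=(N+1)\delta$ and $M(\x)=-N\delta$ at the same point $\x$.
\end{itemize}
\end{coro}

By Theorem \ref{main}, both values in ii) have the largest possible magnitude. The margins can therefore hide at most half of the dependence asymmetry of a pair of assets, but a fraction $N/(N+1)$ of that of $N\ge3$ assets.

When the margins have atoms, the copula is not unique. A standard choice is the checkerboard copula. It is the distribution function of $(F_i(X_i,W_i))_{i\le N}$, where $F_i(x,w)=\Pb(X_i<x)+w\,\Pb(X_i=x)$ and $\mathbf W$ is uniform on $[0,1]^N$ and independent of $\X$ (see R\"uschendorf 2009).

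\begin{prop}\label{atoms}
With the checkerboard copula, points 1 and 3 of Theorem \ref{main} hold for arbitrary margins. Point 2 does not: one can have $\varepsilon=0$ and $\kappa\ge1/6$.
\end{prop}

\section{Testing Many Series for Copula Central Symmetry}\label{sec:test}

Consider testing $\mathcal H_0:\kappa=0$ against $\kappa\ge\rho$ from $\X_1,\dots,\X_T$, with unknown margins. Let $\U_{T,t}$ be the vector of ranks of $\X_t$ divided by $T+1$. Let $C_T$ and $\bar C_T$ be the empirical distribution functions of the $\U_{T,t}$ and of the $\one-\U_{T,t}$. I use the statistic
\[
\kappa_T=\|C_T-\bar C_T\|_\infty ,
\]
whose bivariate version appears in Genest and Ne\v slehov\'a (2014). No smoothness of $C$ is needed.

\begin{hyp}\label{mix}
The series is strictly stationary with continuous margins, and almost surely no component has ties. Its $\beta$-mixing coefficients satisfy $\beta_k\le\beta_*k^{-\lambda}$ for $k\ge1$, where $\lambda>1$.
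\end{hyp}

\begin{prop}\label{upper}
For all $N\ge2$ and $T\ge1$ the following hold.
\begin{itemize}
\item[i)] For i.i.d.\ data and $0<\alpha<1$, with probability at least $1-\alpha$,
\[
|\kappa_T-\kappa|\le c_T(\alpha):=\frac{5N+(N-1)\sqrt{2\log(2/\alpha)}}{\sqrt T}.
\]
\item[ii)] Under {\bf A \ref{mix}}, $\E|\kappa_T-\kappa|\le LN/\sqrt T$, where $L$ depends only on $\beta_*$ and $\lambda$.
\end{itemize}
\end{prop}

\subsection{Statistical Power}

For i.i.d.\ data, the test that rejects when $\kappa_T>c_T(\alpha)$ has level $\alpha$. Its power is at least $1-\alpha$ whenever $\kappa>2c_T(\alpha)$. The masking effect shows that the factor $N$ cannot be avoided. Below, $\Phi$ is the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

\begin{prop}\label{lower}
For $N\ge2$ and $0<\rho\le1/4$, there are laws $Q_0$ and $Q_1$ with densities, with $\kappa=0$ and $\kappa\ge\rho$ respectively, such that the following holds. Every test based on $T$ independent observations with level $\alpha$ at $Q_0$ has power at most
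\[
\alpha+\sqrt{\alpha\big(e^{2T\rho^2/(N-1)^2}-1\big)}
\]
at $Q_1$. If $\rho\to0$ and $\rho\sqrt T/(N-1)\to r\in(0,\infty)$, the power is at most $\Phi(r-z_{1-\alpha})+o(1)$.
\end{prop}

\begin{coro}\label{rate}
Let $T\to\infty$ and let $N$ depend on $T$.
\begin{itemize}
\item[i)] Let $\rho_T\le1/4$, and fix the constants in {\bf A \ref{mix}}. Tests of $\kappa=0$ against $\kappa\ge\rho_T$ with both error probabilities tending uniformly to zero exist if and only if $\rho_T\sqrt T/N\to\infty$.
\item[ii)] For i.i.d.\ data and $\alpha<1/2$, let $\rho^*_T$ be the infimum of the $\rho$ for which both error probabilities can be kept at most $\alpha$. If $N=o(\sqrt T)$, then
\[
2z_{1-\alpha}-o(1)\le\frac{\sqrt T\,\rho_T^*}{N-1}\le2\sqrt{2\log(2/\alpha)}+20 .
\]
\end{itemize}
\end{coro}

The ratio of the two constants in ii) tends to one as $\alpha\to0$. For a numerical illustration, take $T=250$ and $N=25$. Then every $5\%$ test has power below $7.1\%$ against some law with $\kappa\ge0.1$. This is a worst case, so it is compatible with the good power that Frattarolo (2025) reports for a factor model.

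\section{Conclusion}\label{sec:concl}

Approximate central symmetry of a joint distribution implies approximate symmetry of its copula, with a loss of exactly $2$ for a pair and $N+1$ for larger vectors. The dependence term of the decomposition alone controls copula asymmetry through a square root, with no further loss beyond dimension four. The linear loss also sets the sample size that tests of copula central symmetry require.

Some questions remain open. I have not determined the joint region of $(\delta,\kappa,\m)$ for $\delta>1/(N+17)$. Nor have I found the largest $\kappa$ for $\delta$ in the interval, of length $O(N^{-2})$, excluded in Corollary \ref{mask}. It would also be useful to know which factor structures rule out the extremal distributions.

\appendix
\section{Proofs}

Throughout, $A=C-\bar C=2\Delta$ and $y^+=\max(y,0)$. Every copula $C'$ satisfies the Lipschitz inequality (Nelsen 2006)
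\begin{equation}\label{lip}
C'(\bv)-C'(\bu)\le\sum_i(v_i-u_i)^+ .
\end{equation}

\subsection{Proof of Theorem \ref{main}}

Let $\Gamma=\{(\ba(\x),\bb(\x)):\x\in[-\infty,\infty]^N\}$. It has three properties.
\begin{itemize}
\item[(a)] Every point of $[0,1]^N$ is the first entry of a pair in $\Gamma$, by continuity.
\item[(b)] If $(\ba,\bb)\in\Gamma$, then $(\one-\bb,\one-\ba)\in\Gamma$, as one sees on replacing $\x$ by $-\x$.
\item[(c)] $\delta=\sup_\Gamma|C(\ba)-\bar C(\bb)|$ and $m_i=\sup_\Gamma|a_i-b_i|$.
\end{itemize}

\begin{proof}[Points 1 and 3]
When all coordinates but the $i$th tend to $+\infty$, both $M(\x)$ and $F_\X(\x)-F_\Y(\x)$ tend to $F_i(x_i)-G_i(x_i)$. Hence $m_i\le\mu$ and $m_i\le\delta$. Applying \eqref{lip} to the copula $C^S$ gives $\mu\le m_+$.

For $(\ba,\bb)\in\Gamma$, put $D=C(\ba)-\bar C(\bb)$ and $d_i=a_i-b_i$. Since $A(\ba)=D+\bar C(\bb)-\bar C(\ba)$, inequality \eqref{lip} gives
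\begin{equation}\label{sandwich}
\min_J\Big(D-\sum_{i\in J}d_i\Big)\le A(\ba)\le\max_J\Big(D-\sum_{i\in J}d_i\Big),
\end{equation}
where $J$ ranges over the subsets of $\{1,\dots,N\}$. Thus $|A(\ba)-D|\le m_+$, and $|\kappa-\delta|\le m_+$ by (a) and (c).

Let $N=2$. By inclusion--exclusion, $D':=D-d_1-d_2$ equals $\bar C(\one-\ba)-C(\one-\bb)$. So $|D'|\le\delta$ by (b). The four numbers in \eqref{sandwich} are
\[
D,\qquad D',\qquad D-d_1=D'+d_2,\qquad D-d_2=D'+d_1 .
\]
Each has absolute value at most $\delta+\min(m_1,m_2)$.
\end{proof}

For point 2, I follow an orbit of $\Gamma$. If $\varepsilon$ is small, $A$ keeps changing sign along the orbit. The next lemma limits such oscillation.

\begin{lemma}\label{alt}
If each coordinate of $\bu^{-n},\dots,\bu^n\in[0,1]^N$ is monotone in the index, then
\[
\Big|\sum_{k=-n}^n(-1)^kA(\bu^k)\Big|\le\frac{\gamma_N}2 .
\]
\end{lemma}

\begin{proof}
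The sum equals $\E\chi(\U)-\E\chi(\one-\U)$, where $\chi(\bv)=\sum_k(-1)^k\I(\bv\le\bu^k)$. The set $\{k:\bv\le\bu^k\}$ is an intersection of integer intervals, hence an interval. So $|\chi|\le1$, which settles $N\ge4$.

Let $N\le3$. After replacing $k$ by $-k$ and relabeling if necessary, the first $N-1$ coordinates are nondecreasing. Let $e(v_N)$ be the largest $k$ with $v_N\le u_N^k$, or $0$ if there is none. If the interval is nonempty, its right endpoint is $e(v_N)$. Therefore $\chi(\bv)\in\{0,(-1)^{e(v_N)}\}$, that is,
\[
\big|\chi(\bv)-\tfrac12(-1)^{e(v_N)}\big|=\tfrac12 .
\]
The subtracted term has the same mean at $\U$ and at $\one-\U$, since $U_N$ and $1-U_N$ are both uniform. The sum is thus at most $1$ in absolute value.
\end{proof}

\begin{proof}[Point 2]
The bound $\varepsilon\le\kappa$ follows from $|\Delta|\le\kappa/2$. For the other bound, choose $\bu^0$ with $|A(\bu^0)|=\kappa$.

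Let $\Gamma_i=\{(F_i(x),G_i(x)):x\in[-\infty,\infty]\}$. Both projections of $\Gamma_i$ are onto $[0,1]$. Working forward and backward from $u_i^0$, I can therefore choose $u_i^k$, $k\in\mathbb Z$, with $(u_i^k,u_i^{k+1})\in\Gamma_i$. In either direction, whenever the current value $s$ has $(s,s)\in\Gamma_i$, I stay at $s$. The nonzero steps are then consecutive.

Two consecutive steps $r\to s\to t$ cannot have opposite signs. Indeed, $F_i$ and $G_i$ are nondecreasing, so the points $(r,s)$ and $(s,t)$ of $\Gamma_i$ are ordered componentwise. Hence each coordinate of $(\bu^k)$ is monotone.

Since $(\bu^k,\bu^{k+1})\in\Gamma$ and $A$ is continuous, $|A(\bu^k)+A(\bu^{k+1})|\le2\varepsilon$. By induction, $|(-1)^kA(\bu^k)-A(\bu^0)|\le2|k|\varepsilon$. Summing over $|k|\le n$ and applying Lemma \ref{alt},
\[
(2n+1)\kappa-2n(n+1)\varepsilon\le\gamma_N/2\qquad\text{for all }n\ge0 .
\]
If $\varepsilon=0$, this forces $\kappa=0$. Otherwise put $y=\kappa/(2\varepsilon)$ and $n=\lfloor y\rfloor$. The left side equals
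\[
2\varepsilon\{y^2+(y-n)(n+1-y)\}\ge2\varepsilon y^2=\kappa^2/(2\varepsilon).\qedhere
\]
\end{proof}

\subsection{Lattice Distributions}\label{lattice}

The examples use the standard checkerboard smoothing. Let $\Z$ take finitely many values in $\mathbb Z^N$, let $\V$ be independent of $\Z$ and uniform on $[-\frac12,\frac12]^N$, and put $\X=\Z+\V$. Then $F_\X(\z+\frac12\one)=\Pb(\Z\le\z)$ and $F_\Y(\z+\frac12\one)=\Pb(-\Z\le\z)$ for $\z\in\mathbb Z^N$. Both functions are multilinear between these grid points. Consequently
\begin{equation}\label{latd}
\delta=\max_{\z\in\mathbb Z^N}|\Pb(\Z\le\z)-\Pb(-\Z\le\z)|,
\end{equation}
and likewise for each $m_i$. By Sklar's theorem, for $\z,\z'\in\mathbb Z^N$,
\begin{equation}\label{latk}
\Pb(Z_i\le z_i)=\Pb(-Z_i\le z_i')=u_i\ \text{ for all }i
\quad\Longrightarrow\quad A(\bu)=\Pb(\Z\le\z)-\Pb(-\Z\le\z').
\end{equation}
I write $[\z]$ for the unit mass at $\z$, and $\check\nu$ for the image of a measure $\nu$ under $\z\mapsto-\z$.

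\begin{lemma}\label{base}
If $0\le s_1,\dots,s_N\le s$, there is a measure $\sigma=\check\sigma\ge0$ on $\{-1,0,1\}^N$ of total mass $Ns$ under which the sets $\{z_i=-1\}$ have masses $s_i$ and are disjoint up to null sets.
\end{lemma}

\begin{proof}
On a circle of length $Ns$, take disjoint half-open arcs $I_i$ of lengths $s_i$. Each is disjoint from its antipodal arc $I_i'$, because $s_i\le Ns/2$. Let $\sigma$ be the image of arc length under $\omega\mapsto(\I(\omega\in I_i')-\I(\omega\in I_i))_{i\le N}$. The antipodal map changes the sign of this vector, so $\sigma=\check\sigma$.
\end{proof}

\begin{lemma}\label{block}
Let $r\ge2$ be an integer and $\nu=\nu^+-\nu^-$ a signed measure on $\{0,r\}^N$ of total mass zero. For nonempty $S\subseteq\{1,\dots,N\}$, put
\[
l(S)=\nu(z_i=0\text{ for all }i\in S),\qquad h(S)=\nu(z_i=r\text{ for all }i\in S).
\]
Let $\sigma=\check\sigma\ge0$ be finitely supported in $\mathbb Z^N$, with $\sigma(\mathbb Z^N)+|\nu|(\z\ne\zero)\le1$. Let $\Z$ have law $\sigma+\nu^++\check\nu^-$ away from the origin, with the remaining mass at the origin. Then $\Z+\V$ has
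\[
\delta=\max_S\max\{|l(S)|,|h(S)|\},\qquad m_i=|h(\{i\})| .
\]
Moreover, for integers $0\le j<r$,
\begin{equation}\label{blockeq}
\begin{aligned}
\Pb(\Z\le j\one)-\Pb(-\Z\le j\one)&=l(\{1,\dots,N\}),\\
\Pb(Z_i\le j)-\Pb(-Z_i\le j)&=-h(\{i\}).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The law of $\Z$ minus that of $-\Z$ is $\nu-\check\nu$. Evaluate it on the lower orthant with corner $\z$.

If $\z\ge\zero$, then $\check\nu$ contributes its total mass, which is zero. The measure $\nu$ contributes $l(S)$ with $S=\{i:z_i<r\}$, or zero if $S$ is empty.

If some $z_i<0$, then $\nu$ contributes zero. The measure $\check\nu$ contributes $h(S)$ with $S=\{i:z_i<0\}$, or zero if some $z_i<-r$.

The claims follow from \eqref{latd} and $l(\{i\})=-h(\{i\})$.
\end{proof}

Let $\one_S$ be the indicator vector of $S$. For nonempty $J$, put $\tau_J=\sum_{S\subseteq J}(-1)^{|S|}[r\one_S]$. This is the product of $[0]-[r]$ in the coordinates of $J$ and of $[0]$ in the others. So for $\tau_J$,
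\begin{equation}\label{tau}
l(S)=\I(S\supseteq J),\qquad h(S)=(-1)^{|J|}\,\I(S=J).
\end{equation}
Unless stated otherwise, $r=2$.

\subsection{Proof of Theorem \ref{sharp}}

\begin{proof}[Point 3]
Necessity is Theorem \ref{main}. Let $(\delta,\kappa,\m)$ satisfy point 3 of that theorem. If $\delta=0$, all the numbers vanish and $\X=\V$ will do, so let $\delta>0$. Steps 1--3 assume only $\delta\le1/(N+15)$. They produce a density on $[-3,3]^N$ with indices $(\delta,\kappa,\bs)$ for some $\bs\le\m$. Step 4 raises $\bs$ to $\m$.

\smallskip
\emph{Step 1: $\kappa\ge\delta$ and $N\ge3$.} Choose $0\le s_i\le m_i$ with $\sum_is_i=\kappa-\delta$. Relabel so that $s_1\ge\dots\ge s_N$, and put $s_{N+1}=0$. Define
\[
\nu=\sum_{j=1}^N(s_j-s_{j+1})\big([r\one_{\{1,\dots,j\}}]-[\zero]\big)+(\delta-s_3)\,\tau_{\{1,3\}}+(s_1+s_3)\,\tau_{\{1,2,3\}} .
\]
The first sum has $l(S)=-\max_{i\in S}s_i$ and $h(S)=\min_{i\in S}s_i$. By \eqref{tau}, $\nu$ has
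\[
l(S)=\begin{cases}\delta,&S\supseteq\{1,2,3\},\\ \delta-s_1-s_3,&S\supseteq\{1,3\},\ 2\notin S,\\ -\max_{i\in S}s_i,&\text{otherwise},\end{cases}
\qquad
h(S)=\begin{cases}\delta,&S=\{1,3\},\\ -s_1,&S=\{1,2,3\},\\ \min_{i\in S}s_i,&\text{otherwise}.\end{cases}
\]
All these values lie in $[-\delta,\delta]$. Also
\[
|\nu|(\z\ne\zero)\le s_1+3(\delta-s_3)+7(s_1+s_3)\le15\delta .
\]
Take $\sigma$ from Lemma \ref{base} with $s=\delta$. Lemma \ref{block} applies, and gives central asymmetry $\delta$ and marginal asymmetries $s_i$.

Only $\sigma$ charges points with a coordinate $\pm1$. Hence $\Pb(Z_i=-1)=s_i$ and $\Pb(\min_iZ_i=-1)=\sum_is_i$. By \eqref{blockeq},
\begin{equation}\label{step1}
\Pb(Z_i\le1)=\Pb(-Z_i\le0),\qquad \Pb(\Z\le\one)-\Pb(-\Z\le\zero)=\delta+\sum_is_i=\kappa .
\end{equation}
The copula asymmetry is at least $\kappa$ by \eqref{latk}, and at most $\kappa$ by Theorem \ref{main}.

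\smallskip
\emph{Step 2: $\kappa\ge\delta$ and $N=2$.} Put $s=\kappa-\delta$, so that $s\le\min(m_1,m_2)\le\delta$. Apply Lemma \ref{block} to
\begin{align*}
\nu&=\delta[(0,0)]-(\delta+s)[(0,2)]-(\delta-s)[(2,0)]+\delta[(2,2)],\\
\sigma&=s\big([(1,0)]+[(-1,0)]+[(2,1)]+[(-2,-1)]\big).
\end{align*}
The mass used is $3\delta+4s\le1$. Here $l(\{1,2\})=h(\{1,2\})=\delta$, $h(\{1\})=s$ and $h(\{2\})=-s$. So the central asymmetry is $\delta$, and both marginal asymmetries are $s$.

By \eqref{blockeq}, the premise of \eqref{latk} holds for $\z=(1,0)$ and $\z'=(0,1)$. Further, $\Pb(\Z\le\z)=\Pb(\Z\le\one)$ and $\Pb(-\Z\le\z')=\Pb(-\Z\le\one)-s$. The copula asymmetry is therefore at least $\delta+s=\kappa$, and Theorem \ref{main} gives equality.

\smallskip
\emph{Step 3: $\kappa<\delta$.} Choose $0\le s_i\le m_i$ with $\sum_is_i=\delta-\kappa$. Apply Lemma \ref{block} to $\nu=\kappa\tau_{\{1,2\}}$, with $\sigma$ from Lemma \ref{base} and $s=\delta$. Then $\Z+\V$ has symmetric margins and central asymmetry $\kappa$. By Theorem \ref{main}, its copula $C$ has asymmetry $\kappa$. With $a_i=\Pb(Z_i\le1)$, equation \eqref{blockeq} gives $\Pb(-Z_i\le0)=a_i-s_i$ and
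\[
C(\ba)-\bar C(\ba-\bs)=\Pb(\Z\le\one)-\Pb(-\Z\le\zero)=\kappa+\sum_is_i=\delta .
\]
Now take $\U\sim C$ and $\X=\U-(\one+\bs)/2$. Its functions $F_i(x)$ and $G_i(x)$ are $x+(1+s_i)/2$ and $x+(1-s_i)/2$, truncated to $[0,1]$. So its marginal asymmetries are $s_i$, and $(\ba,\ba-\bs)\in\Gamma$. Its central asymmetry is at least $\delta$ by the last display, and at most $\delta$ by Theorem \ref{main}.

\smallskip
\emph{Step 4: an ordinal sum.} Let $\delta\le1/(N+17)$, so that $\delta/(1-2\delta)\le1/(N+15)$. Let $\X^\circ$ be the vector that Steps 1--3 give for $(\delta,\kappa,\m)/(1-2\delta)$. With $\mathbf W$ uniform on $[0,1]^N$, let $\X$ have the mixture law of
\[
-(3\cdot\one+\mathbf W),\qquad \X^\circ,\qquad 3\cdot\one+\mathbf W+\m/\delta,
\]
with weights $\delta$, $1-2\delta$ and $\delta$.

On $[-3,3]$, $|F_i-G_i|$ is $1-2\delta$ times its value for $\X^\circ$, hence at most $m_i$. Outside this interval its supremum is $\delta\cdot m_i/\delta=m_i$, because $m_i/\delta\le1$.

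If $\min_ix_i\in[-3,3]$, then $F_\X(\x)-F_\Y(\x)$ is $1-2\delta$ times its value for $\X^\circ$. The supremum of its absolute value over such $\x$ is $\delta$. For any other $\x$, the values $F_\X(\x)$ and $F_\Y(\x)$ both lie in $[0,\delta]$ or both lie in $[1-\delta,1]$. So the central asymmetry is $\delta$.

Finally, $\U$ is a mixture of the uniform laws on $[0,\delta]^N$ and $[1-\delta,1]^N$ and of the law of $\delta\one+(1-2\delta)\U^\circ$. The first two parts cancel in $C-\bar C$. The copula asymmetry is thus $1-2\delta$ times that of $\X^\circ$, which gives $\kappa$.
\end{proof}

\begin{proof}[Point 1]
Apply point 3 with $\kappa=0$ and $\delta=\mu$. Then $K=0$ and $M=F_\X-F_\Y$.
\end{proof}

\begin{proof}[Point 2]
If $\m=\zero$, then $K=A\circ\ba$, so $\varepsilon=\kappa$.

For the lower bound, let $\Z$ be a lattice vector with symmetric margins. Let $F_i^\circ$ be the margins of $\Z+\V$, and let $D$ be the distribution function of $\Z+\V$ minus that of its reflection. Then $D(\x)=A((F_i^\circ(x_i))_{i\le N})$.

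For $\bt\in\mathbb Z^N$, the vector $\X=\Z+\V-\bt/2$ has the same copula, with $F_i(x)=F_i^\circ(x+t_i/2)$ and $G_i(x)=F_i^\circ(x-t_i/2)$. Thus $2K(\x)=D(\x+\bt/2)+D(\x-\bt/2)$. Writing $d(\z)=\Pb(\Z\le\z)-\Pb(-\Z\le\z)$, multilinearity gives
\begin{equation}\label{shift}
\kappa=\max_{\z\in\mathbb Z^N}|d(\z)|,\qquad 2\varepsilon=\max_{\z\in\mathbb Z^N}|d(\z)+d(\z+\bt)| .
\end{equation}

Fix $n\ge1$ and put $\theta=1/(n(n+2))$. For $k\in\mathbb Z$, define
\[
q_k=\theta\big(n+\tfrac12-|k+\tfrac12|\big)^+,\qquad p_k=\max(q_{k-1},q_k),\qquad e_k=[k]-[k+1].
\]
Then $q_{-k-1}=q_k$, $|q_{k+1}-q_k|\le\theta$, $p_{-k}=p_k$, and $\sum_kp_k=\theta\{n+n(n+1)\}=1$. Let $(Z_1,Z_2)$ have law
\[
\sum_kp_k\,[k]\otimes[k]-\sum_{k\text{ even}}q_k\,e_k\otimes e_k .
\]
This measure is nonnegative, since the point $(k,k)$ loses only one of $q_{k-1}$ and $q_k$. Both its margins equal $(p_k)$.

Reflection maps $e_k$ to $-e_{-k-1}$, which changes the parity of the index. The law minus its reflection is therefore $\nu=-\sum_k(-1)^kq_k\,e_k\otimes e_k$. For integer intervals $I$ and $J$,
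\begin{equation}\label{rect}
\nu(I\times J)+\nu\big((I+1)\times(J+1)\big)=\sum_k(-1)^k(q_{k+1}-q_k)\,e_k(I)\,e_k(J).
\end{equation}
Here $e_k(I)\in\{-1,0,1\}$. It is nonzero for one $k$ if $I$ is a half-line, and for at most two if $I$ is bounded.

For $N=2$, take $\bt=(1,1)$. Orthants are products of half-lines, so \eqref{shift} and \eqref{rect} give $\kappa=q_0=1/(n+2)$ and $2\varepsilon\le\theta$. Hence
\[
\kappa^2/\varepsilon\ge2n/(n+2)\to2 .
\]

For $N=4$, take $\Z=(Z_1,Z_2,-Z_1,-Z_2)$ and $\bt=(1,1,-1,-1)$. Then $d(\z)=\nu([-z_3,z_1]\times[-z_4,z_2])$, and adding $\bt$ to $\z$ moves both intervals one unit to the right. So $\varepsilon\le\theta$ by \eqref{rect}. The square $\{-1,0\}^2$ gives $\kappa\ge q_0+q_{-2}=(2n-1)\theta$. Hence
\[
\kappa^2/\varepsilon\ge(2n-1)^2/(n(n+2))\to4 .
\]

Appending independent symmetric coordinates multiplies $A$ by the product of the new arguments, and changes neither $\kappa$ nor $\varepsilon$. This covers $N=3$ and $N>4$. Since $\kappa\to0$ in the bivariate example, the exponent cannot be lowered in any dimension.

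For the statement on medians, choose $L$ so that the bivariate example $\X$ lies in $(-L,L)^2$, and let $\xi$ be an independent fair sign. Zero is a median of both margins of $\X+L\xi\one$. Its copula is the ordinal sum of two equal copies of $C$, so its copula asymmetry is $\kappa/2$. Its dependence contribution is $K(\x-L\one)/2$ on the positive quadrant, $K(\x+L\one)/2$ on the negative quadrant, and zero elsewhere. Both indices are halved, so $\varepsilon$ is still $O(\kappa^2)$.
\end{proof}

\subsection{Proof of Proposition \ref{max}}

\begin{proof}
Put $\kappa_*=(N-2)/(N-1)\ge1/2$. If some $u_i\le1/2$, both copulas are at most $1/2$ at $\bu$, so $|A(\bu)|\le\kappa_*$. Otherwise $B_i=\I(U_i\le u_i)$ and $B_i'=\I(1-U_i\le u_i)$ satisfy $B_i+B_i'\ge1$. I claim that
\[
(N-1)\Big(\prod_iB_i-\prod_iB_i'\Big)\le N-2+\sum_iB_i-\sum_iB_i' .
\]
There are four cases.
\begin{itemize}
\item If both products are $1$, the claim reads $0\le N-2$.
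\item If only the first is $1$, the right side is at least $N-1$.
\item If only the second is $1$, the left side is $1-N\le-2$ and the right side is at least $-2$.
\item If both are $0$, some $B_i'=0$, and then $B_i=1$. The right side is at least $N-2+1-(N-1)=0$.
\end{itemize}
Since $\E B_i=\E B_i'$, taking means gives $A(\bu)\le\kappa_*$. Exchanging $C$ and $\bar C$ gives $-A(\bu)\le\kappa_*$.

For attainment, take $\sigma$ from Lemma \ref{base} with $s_i=s=\kappa_*/N$. Add mass $1/(N(N-1))$ at each of the $N$ points that have one coordinate $-1$ and all others $2$. This defines the law of a vector $\Z$ with
\[
\Pb(Z_i=2)=\Pb(Z_i=-1)=1/N,\qquad \Pb(\Z\le\one)=\kappa_*,\qquad \Pb(-\Z\le\zero)=0 .
\]
By \eqref{latk}, $\Z+\V$ has $\kappa=\kappa_*$. Its law has a symmetric part of mass $\kappa_*$, which gives the total variation bound.
\end{proof}

\subsection{Proof of Corollary \ref{mask}}

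\begin{proof}
The bounds \eqref{maskeq} follow from point 3 of Theorem \ref{main}, Proposition \ref{max}, and the known bound $\kappa\le1/3$ for $N=2$ (Nelsen 2007; see Kokol Bukov\v sek et al.\ 2026, Section 2).

i) For $N\ge3$ and $\delta\le1/(N+15)$, use Step 1 above with all $s_i=\delta$.

For $N=2$ and $\delta\le1/6$, I adapt Nelsen's extremal shuffle. Give $\Z$ mass $\delta$ at each of
\[
(-2,-1),\quad(-1,0),\quad(0,1),\quad(1,2),\quad(2,-3),\quad(3,-2),
\]
and put the rest at the origin. For $z_1$ (rows) and $z_2$ (columns) running from $-3$ to $3$, the difference $\Pb(\Z\le\z)-\Pb(-\Z\le\z)$ is $\delta$ times
\[
\left(\begin{array}{rrrrrrr}
0&0&0&0&0&-1&-1\\
0&0&1&1&1&0&-1\\
0&-1&0&1&1&0&-1\\
0&-1&-1&0&1&0&-1\\
0&-1&-1&-1&0&0&-1\\
1&0&0&0&0&0&-1\\
1&1&1&1&1&1&0
\end{array}\right).
\]
So the central asymmetry is $\delta$. Equation \eqref{latk} with $\z=(-1,0)$ and $\z'=(-2,1)$ gives $A(2\delta,1-2\delta)=2\delta$.

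It remains to treat $\delta\ge1/6$ for $N=2$ and $\delta\ge1/(N-1)$ for $N\ge3$. Start from the last example at $\delta=1/6$, or from that of Proposition \ref{max}, and translate it by $y\one$. The copula is unchanged. The central asymmetry is continuous in $y$ and equals $1$ for large $y$, so it takes every required value.

ii) Repeat Step 1 with all $s_i=\delta$ and $r=3$, adding to $\sigma$ its image under $\z\mapsto2\z$. The mass used is at most $(2N+15)\delta$. As in \eqref{step1}, for $j=1,2$,
\[
\Pb(Z_i\le j)=\Pb(-Z_i\le j-1),\qquad \Pb(\Z\le j\one)-\Pb(-\Z\le(j-1)\one)=(N+1)\delta .
\]
Let $\x=\frac32\one$. By \eqref{latk}, the case $j=1$ gives $A(\ba(\x))=(N+1)\delta$, and the case $j=2$ gives $A(\bb(\x))=(N+1)\delta$. Hence $K(\x)=(N+1)\delta$, while $M(\x)+K(\x)=\delta$ by \eqref{decomp} and \eqref{blockeq}.
\end{proof}

\subsection{Proof of Proposition \ref{atoms}}

\begin{proof}
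Define $G_i(x,w)$ from $Y_i$ as $F_i(x,w)$ is defined from $X_i$. Then $1-F_i(x,w)=G_i(-x,1-w)$, so $\bar C$ is the checkerboard copula of $\Y$. Enlarge $\Gamma$ to all pairs with $a_i=F_i(x_i,w_i)$ and $b_i=G_i(x_i,w_i)$, where $w_i\in[0,1]$. Property (a) holds because the jumps are filled in, and (b) follows from the identity above.

The event $\{X_i<x_i\}\cup\{X_i=x_i,W_i\le w_i\}$ is contained in $\{F_i(X_i,W_i)\le a_i\}$, and both have probability $a_i$. Therefore
\[
C(\ba)=\E\prod_i\{(1-w_i)\I(X_i<x_i)+w_i\I(X_i\le x_i)\},
\]
and the same formula holds for $\bar C(\bb)$ and $\Y$. So $C(\ba)-\bar C(\bb)$ is a convex combination of one-sided limits of $F_\X-F_\Y$, and likewise for the margins. This gives (c). The proof of points 1 and 3 used continuity only through (a)--(c).

For the counterexample, let $X_1=X_2$ equal $-1$ with probability $1/3$ and $1$ otherwise. For $N=2$, the function $\Delta$ vanishes on the boundary of the square and satisfies $\Delta(\one-\bu)=-\Delta(\bu)$. At each $\x$, either $\ba(\x)$ and $\bb(\x)$ are both on the boundary, or they equal $\frac13\one$ and $\frac23\one$. Hence $K=0$. On the other hand, $C(\frac13\one)=1/3$ and $\bar C(\frac13\one)=1/6$.
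\end{proof}

\subsection{Proof of Proposition \ref{upper}}

The symmetrization, contraction, bounded differences and Bernstein inequalities used here are in Boucheron et al.\ (2013, Chapters 2, 6 and 11).

\begin{proof}
Let $P$ be the law of $\U$, and $P_T$ the empirical law of the unobserved $\U_1,\dots,\U_T$. For $\bu\in[0,1]^N$ and $J\subseteq\{1,\dots,N\}$, put
\[
\psi_{\bu,J}(\bv)=\I(\bv\le\bu)-\sum_{i\in J}\I(v_i\le u_i),\qquad f_{\bu,J}(\bv)=\psi_{\bu,J}(\bv)-\psi_{\bu,J}(\one-\bv).
\]
Then $Pf_{\bu,J}=A(\bu)$. The values of $\psi_{\bu,J}$ lie in $[0,1]$ if $J$ is empty, in $[1-N,0]$ if $|J|=N$, and in $[-|J|,0]$ otherwise. So $|f_{\bu,J}|\le N-1$.

Let $\hat u_i=\#\{t:U_{ti}\le u_i\}/(T+1)$. Almost surely $\hat\bu$ runs through the whole rank grid as $\bu$ varies, so $\kappa_T=\sup_\bu|C_T(\hat\bu)-\bar C_T(\hat\bu)|$. Also $C_T(\hat\bu)=P_T(\U\le\bu)$.

The index sets $\{t:1-U_{T,ti}\le\hat u_i\}$ and $\{t:1-U_{ti}\le u_i\}$ are nested, and the first has $\#\{t:U_{ti}\le u_i\}$ elements. A union bound then gives the empirical form of \eqref{sandwich}:
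\[
\min_JP_Tf_{\bu,J}\le C_T(\hat\bu)-\bar C_T(\hat\bu)\le\max_JP_Tf_{\bu,J}.
\]
Hence $|\kappa_T-\kappa|\le\max(R_+,R_-)$, where $R_\pm=\sup_{\bu,J}\pm(P_T-P)f_{\bu,J}$.

\smallskip
i) Let $\xi_t$ be independent fair signs and $S_k=\xi_1+\dots+\xi_k$. The reflection principle gives $\E\max_{0\le k\le T}S_k\le\E|S_T|\le\sqrt T$. The indicator $\I(\bv\le\bu)=(\sum_i\I(v_i\le u_i)-N+1)^+$ is a $1$-Lipschitz function of a sum. Symmetrization and contraction therefore give
\[
\E\sup_\bu\pm(P_T-P)(\U\le\bu)\le\frac2T\sum_i\E\sup_{u_i}\sum_t\xi_t\I(U_{ti}\le u_i)\le\frac{2N}{\sqrt T}.
\]
The same bound holds for $\one-\U$.

As $u_i$ varies, $\sum_t\{\I(U_{ti}\le u_i)-\I(1-U_{ti}\le u_i)\}$ runs through the partial sums of the signs of $\frac12-U_{ti}$, ordered by $\min(U_{ti},1-U_{ti})$. These signs are independent and fair. Each of the $N$ marginal terms thus adds at most $1/\sqrt T$, and $\E R_\pm\le5N/\sqrt T$.

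Changing one observation changes $R_\pm$ by at most $2(N-1)/T$. By the bounded differences inequality,
\[
\Pb(R_\pm>\E R_\pm+y)\le\exp\{-Ty^2/(2(N-1)^2)\}.
\]
Setting the right side to $\alpha/2$ proves i).

\smallskip
ii) Below, $L$ denotes constants that depend only on $\beta_*$ and $\lambda$. It suffices to show, for every $N\ge1$, that
\begin{equation}\label{emp}
\E\sup_\bu|(P_T-P)(\U\le\bu)|\le LN/\sqrt T,
\end{equation}
and to apply this to $\U$, to $\one-\U$ and to their $2N$ margins.

Let $\mathcal S$ be a finite class of sets of probability at most $p\le1$. Put $H=\log(2|\mathcal S|)$ and $\eta=(1-1/\lambda)/2$. The lag-$k$ covariance of each indicator is at most $\min(p,\beta_k)$ in absolute value. So a sum of $j$ consecutive indicators has variance at most $Ljp^{2\eta}$.

Cut the sample into blocks of length $q$, the last possibly shorter. Berbee's coupling (see Doukhan et al.\ 1995) gives copies of the blocks such that the odd ones are independent, the even ones are independent, and each differs from its original with probability at most $\beta_q$. Bernstein's maximal inequality, applied to the odd and to the even blocks, yields
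\begin{equation}\label{finite}
\E\max_{S\in\mathcal S}|(P_T-P)(S)|\le L\big(p^\eta\sqrt{H/T}+qH/T+\beta_q\big).
\end{equation}

Let $\pi_k$ round each coordinate down to a multiple of $2^{-k}$. The sets $[\zero,\pi_0\bu]$ have probability $0$ or $1$ and contribute nothing. For $k\ge1$, there are at most $(2^k+1)^N$ sets $[\zero,\pi_k\bu]\setminus[\zero,\pi_{k-1}\bu]$. For them $H\le3Nk$ and $p=\min(1,N2^{-k})$, so that $p^\eta\le\sqrt N\,2^{-k\eta}$.

Let $n=\lceil\log_2(2T)\rceil$. By monotonicity and \eqref{lip}, restricting the supremum in \eqref{emp} to the grid of level $n$ costs at most $N/T$. Summing \eqref{finite} over $k\le n$ bounds the left side of \eqref{emp} by
\[
L\Big(\frac N{\sqrt T}\sum_{k\ge1}\sqrt k\,2^{-k\eta}+\frac{qNn^2}T+n\beta_q\Big).
\]
The choice $q=\lceil T^\zeta\rceil$ with $1/(2\lambda)<\zeta<1/2$ proves \eqref{emp}.
\end{proof}

\subsection{Proof of Proposition \ref{lower}}

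\begin{proof}
I use Le Cam's two-point method. Put $s=\rho/(N-1)$ and $w=(1-Ns)/2\ge1/4$. Take $\sigma$ from Lemma \ref{base} with all $s_i=s$. For $j=0,1$, let $Q_j$ be the law of $\Z+\V$ when $\Z$ has law
\[
\sigma+(w+js/2)\,[2\cdot\one]+(w-js/2)\,[-2\cdot\one].
\]
The law $Q_0$ is centrally symmetric, so it has $\kappa=0$. Under $Q_1$, $\Pb(Z_i\le1)=\Pb(-Z_i\le0)$, and \eqref{latk} gives
\[
\kappa\ge(Ns+w-s/2)-(w+s/2)=\rho .
\]

The likelihood ratio of one observation is $1+\xi s/(2w)$, where $\xi=\pm1$ if $\Z=\pm2\cdot\one$ and $\xi=0$ otherwise. Its variance under $Q_0$ is $s^2/(2w)\le2s^2$. So the likelihood ratio $\Lambda$ of the sample has variance at most $e^{2Ts^2}-1$. For a test $\phi$ with $\E_0\phi\le\alpha$, the Cauchy--Schwarz inequality gives
\[
\E_1\phi=\E_0\phi+\E_0\{\phi(\Lambda-1)\}\le\alpha+\sqrt{\alpha(e^{2Ts^2}-1)} .
\]

In the stated limit, $2w\to1$, $s\sqrt T\to r$ and $T\to\infty$. Expanding the logarithm,
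\[
\log\Lambda=\frac s{2w}\sum_t\xi_t-\frac{s^2}{8w^2}\sum_t\xi_t^2+O(Ts^3).
\]
Under $Q_0$ this is asymptotically normal with mean $-r^2/2$ and variance $r^2$. By Le Cam's third lemma (van der Vaart 1998, Chapter 6), under $Q_1$ it is asymptotically normal with mean $r^2/2$ and the same variance. The power of the Neyman--Pearson test thus tends to $\Phi(r-z_{1-\alpha})$.
\end{proof}

\subsection{Proof of Corollary \ref{rate}}

\begin{proof}
i) If $\rho_T\sqrt T/N\to\infty$, reject when $\kappa_T>\rho_T/2$, and apply Proposition \ref{upper} ii) with Markov's inequality. Otherwise the ratio is bounded along a subsequence. Independent samples satisfy {\bf A \ref{mix}}, so by Proposition \ref{lower} a vanishing level forces vanishing power at $Q_1$ along that subsequence.

ii) The upper bound follows from $\rho_T^*\le2c_T(\alpha)$ and $N\le2(N-1)$. For the lower bound, take $0<r<2z_{1-\alpha}$ and $\rho=r(N-1)/\sqrt T\to0$. By Proposition \ref{lower}, the limiting power is at most $\Phi(r-z_{1-\alpha})<1-\alpha$.
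\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Albuquerque, R. (2012), `Skewness in stock returns: Reconciling the evidence on firm versus aggregate returns', \emph{Review of Financial Studies} 25, 1630--1673.

Ang, A. and Chen, J. (2002), `Asymmetric correlations of equity portfolios', \emph{Journal of Financial Economics} 63, 443--494.

Beare, B. K. and Seo, J. (2020), `Randomization tests of copula symmetry', \emph{Econometric Theory} 36, 1025--1063.

Billio, M., Frattarolo, L. and Gu\'egan, D. (2022), `High-dimensional radial symmetry of copula functions: Multiplier bootstrap vs.\ randomization', \emph{Symmetry} 14, 97.

Boucheron, S., Lugosi, G. and Massart, P. (2013), \emph{Concentration Inequalities}, Oxford University Press.

Dehgani, A., Dolati, A. and \'Ubeda-Flores, M. (2013), `Measures of radial asymmetry for bivariate random vectors', \emph{Statistical Papers} 54, 271--286.

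Doukhan, P., Massart, P. and Rio, E. (1995), `Invariance principles for absolutely regular empirical processes', \emph{Annales de l'IHP Probabilit\'es et Statistiques} 31, 393--427.

Frattarolo, L. (2025), `Copula central asymmetry of equity portfolios', arXiv:2501.00634.

Genest, C. and Ne\v slehov\'a, J. G. (2014), `On tests of radial symmetry for bivariate copulas', \emph{Statistical Papers} 55, 1107--1119.

Harder, M. and Stadtm\"uller, U. (2014), `Maximal non-exchangeability in dimension $d$', \emph{Journal of Multivariate Analysis} 124, 31--41.

Klement, E. P. and Mesiar, R. (2006), `How non-symmetric can a copula be?', \emph{Commentationes Mathematicae Universitatis Carolinae} 47, 141--148.

Kokol Bukov\v sek, D., Ko\v sir, T., Moj\v skerc, B. and Omladi\v c, M. (2026), `The relation between non-exchangeability and radial asymmetry of copulas', arXiv:2610.16631.

Krupskii, P. (2017), `Copula-based measures of reflection and permutation asymmetry and statistical tests', \emph{Statistical Papers} 58, 1165--1187.

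Longin, F. and Solnik, B. (2001), `Extreme correlation of international equity markets', \emph{Journal of Finance} 56, 649--676.

Nelsen, R. B. (1993), `Some concepts of bivariate symmetry', \emph{Journal of Nonparametric Statistics} 3, 95--101.

Nelsen, R. B. (2006), \emph{An Introduction to Copulas}, 2nd edn, Springer.

Nelsen, R. B. (2007), `Extremes of nonexchangeability', \emph{Statistical Papers} 48, 329--336.

R\"uschendorf, L. (2009), `On the distributional transform, Sklar's theorem, and the empirical copula process', \emph{Journal of Statistical Planning and Inference} 139, 3921--3927.

van der Vaart, A. W. (1998), \emph{Asymptotic Statistics}, Cambridge University Press.

\endgroup
\end{document}
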